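\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\KL}{\mathrm{D}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Gam}{\mathrm{Gamma}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}

\title{Limit Shape and Information Growth for\\ Edge-reinforced Random Walks in the Localized Phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
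On a finite graph, one trajectory of an edge-reinforced random walk (ERRW) carries a bounded amount of information about the initial weights. We study the walk on $\Z^d$ with constant initial weight $a$, where the information keeps growing. We determine its growth throughout the phase $a<a_*$ in which the random environment decays exponentially. In every dimension this phase contains all sufficiently small $a$.

For $a<a_*$, we prove that the set visited in $T$ steps, divided by $\log T$, converges almost surely to a deterministic convex body $B_a$. As $a\to0$, the body $(2/a)B_a$ converges to the limit shape of the Eden model. The Kullback--Leibler divergence between trajectory laws is asymptotic to $\Vol(B_a)(\log T)^d$ times an explicit Gamma-function constant. The mutual information between environment and trajectory is asymptotic to $\frac{d}{2(d+1)}\Vol(B_a)(\log T)^{d+1}$. We deduce the Stein exponent of a single trajectory, the efficiency of maximum likelihood over a compact parameter interval, and new bounds on the first return time.

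The condition $a<a_*$ cannot be weakened: for $a\ge a_*$, both the range and the divergence grow faster than $(\log T)^d$.
\end{abstract}

\section{Introduction}

The edge-reinforced random walk starts with weight $a$ on every edge. It leaves its current vertex along an edge chosen in proportion to the weights, and adds $1$ to the weight of that edge. It is a mixture of reversible Markov chains, whose conductances are called the environment.

Ding and Anantharam \cite{DA26} studied this mixture on finite graphs with the tools of information theory. They wrote the Kullback--Leibler divergence (KL divergence) between two environment laws as a sum of edge terms minus a sum of vertex terms. They showed that the divergence between trajectory laws converges to this finite value, and proposed to use these quantities for testing. The finiteness means that one trajectory on a finite graph never determines the weights \cite{DA25}.

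This paper asks how much one trajectory reveals on $\Z^d$. The answer requires knowing which part of the lattice the walk has seen, and how often. Our first theorem is therefore a shape theorem for ERRW. It holds for $a<a_*$, where $a_*=a_*(d)\in(0,\infty]$ is the threshold for exponential decay of the environment. We have $a_*(1)=\infty$, and $a_*(d)<\infty$ for $d\ge3$.

We prove the following.
\begin{itemize}
\item \emph{Limit shape.} For $a<a_*$ there is a deterministic norm $\|\cdot\|_a$ on $\R^d$, with unit ball $B_a$, such that the range at time $T$, divided by $\log T$, converges almost surely to $B_a$. An edge $e$ well inside the range has been crossed $T^{1+o(1)}\ee^{-\|e\|_a}$ times. For $a\ge a_*$, the size of the range divided by $(\log T)^d$ tends to infinity (Theorem~\ref{thm:shape}).

\item \emph{Dependence on the initial weight.} The body $B_a$ increases with $a$. If $a_*<\infty$, it exhausts $\R^d$ as $a\uparrow a_*$. As $a\to0$, it equals $\frac a2(1+O(a))$ times the Eden shape (Theorem~\ref{thm:phase}).

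\item \emph{KL divergence, testing and estimation.} Let $P_a^{(T)}$ be the law of the first $T$ steps. For $a<a_*$ and every $\theta\ne a$,
\[
\KL\bigl(P_a^{(T)}\|P_\theta^{(T)}\bigr)\sim
\Bigl[d\,\Lambda(a,\theta)-\Lambda\bigl(da+\tfrac12,d\theta+\tfrac12\bigr)\Bigr]\Vol(B_a)(\log T)^d,
\]
where $\Lambda(p,q)$ is the KL divergence between $\Gam(p,1)$ and $\Gam(q,1)$. The same expression is the Stein exponent for one trajectory. Maximum likelihood over a compact interval with $a$ in its interior is asymptotically normal and efficient, with error of order $(\log T)^{-d/2}$ (Section~\ref{sec:kl}).

\item \emph{Mutual information.} For $a<a_*$, the mutual information between the environment and the first $T$ steps is asymptotic to $\frac{d}{2(d+1)}\Vol(B_a)(\log T)^{d+1}$ (Theorem~\ref{thm:mi}).

\item \emph{First return time.} For $a<a_*$, the first return time $\tau$ satisfies
\[
c(\log T)^{d-1}\le\sqrt T\,\P_a(\tau>T)=o\bigl((\log T)^d\bigr),
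\]
and $\E_a\sqrt{\tau\wedge T}$ is asymptotic to a constant times $(\log T)^d$ (Theorem~\ref{thm:return}).
\end{itemize}

Thus, in the localized phase, the finite-graph formula of \cite{DA26} gives the information per visited site, and the limit shape counts the sites. We do not determine whether $a_*(2)=\infty$, or whether $a_*$ equals the recurrence threshold when $d\ge3$.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} collects the results we quote. Section~\ref{sec:norm} constructs the norm, and Section~\ref{sec:shape} proves the shape theorem. Sections~\ref{sec:kl}, \ref{sec:mi} and~\ref{sec:return} treat the KL divergence, the mutual information and the return time. Open problems follow, and two technical proofs are placed in the appendices.

\section{Related Work}\label{sec:related}

Exponential localization of ERRW for small $a$ is due to Sabot and Tarr\`es \cite{ST} and to Angel, Crawford and Kozma \cite{ACK}. Disertori, Sabot and Tarr\`es \cite{DST} proved transience for large $a$ when $d\ge3$. We rely on the random Schr\"odinger representation of Sabot, Tarr\`es and Zeng \cite{STZ}, its infinite-volume form \cite{SZ}, and Poudevigne-Auboiron's monotonicity theorem \cite{Poud}.

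Logarithmic growth of the range is known on one-dimensional graphs. See Merkl and Rolles \cite{MR} for bounds on ladders, and Takei \cite{Takei} for almost sure asymptotics on the half-line, where the environment has independent coordinates \cite{Pem}. We know of no earlier shape theorem for ERRW in dimension $d\ge2$. Nguyen \cite{Nguyen} recently proved one for excited random walks. Basu, Dhar, Kozma and Velusamy \cite{BDKV} proved that $\P_a(\tau>T)$ has order $T^{-1/2}$ on $\Z$, and is at most $C(\log T)^{3d/2}T^{-1/2}$ for $d\ge2$ and small $a$. Theorem~\ref{thm:return} improves the latter bound and shows that a logarithmic factor is really present.

Several of our techniques are borrowed. The subadditive argument follows Cox and Durrett \cite{CD} and Zerner \cite{Zerner}, applied to a version of the Green metric \cite{BB}. The passage from almost sure decay to moment decay combines finite-volume fractional-moment criteria \cite{ASFH} with coarse graining as used for directed polymers \cite{Lacoin}. The self-avoiding path expansion in Appendix~\ref{app:eden} was used for reinforced processes by Collevecchio and Zeng \cite{CZ}. The reversal identity in Section~\ref{sec:return} is a reinforced version of that of Dvoretzky and Erd\H{o}s \cite{DE}.

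On the statistical side, \cite{DA25,DA26} concern finite graphs and independent repetitions of the walk. Our likelihood and posterior computations adapt those of \cite{DR,DA26}. Efficient estimation from one trajectory is known for ballistic walks in an i.i.d.\ environment on $\Z$ \cite{FLM}. Theorem~\ref{thm:mi} is an instance, with a growing random set of parameters, of the rule that each parameter contributes half the logarithm of its sample size \cite{CB}.

\section{Preliminaries on ERRW}\label{sec:prelim}

Fix $d\ge1$. We write $|x|$ for the $\ell^1$ norm, and identify an edge with its midpoint when applying a norm to it. The rising factorial is $(p)_k$, the digamma and trigamma functions are $\Psi$ and $\Psi_1$, and
\[
\Lambda(p,q):=\log\Gamma(q)-\log\Gamma(p)-(q-p)\Psi(p).
\]
Positive constants $c,C$ may depend on $d$ and $a$ and may change from line to line. Throughout, $n:=\log T$.

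\subsection{Definition and path probabilities}

Let $\P_a$ be the law of the ERRW $(X_t)$ on $\Z^d$ with $X_0=0$. During the first $T$ steps, let $N_e=N_e(T)$ count the crossings of the edge $e$, and let $N_v=N_v(T)$ count the departures from the vertex $v$. Put $L_e(t):=a+N_e(t)$ and $L_v(t):=\sum_{e\ni v}L_e(t)$. From $X_t=v$, the walk crosses $e\ni v$ with probability $L_e(t)/L_v(t)$. The range is $\cR_T:=\{X_0,\dots,X_T\}$, and $R_T$ is its cardinality.

Let $b_v=b_v(a):=da+\frac12\1(v\ne0)$. At the $j$th departure from $v$, the total weight at $v$ is $2(b_v+j-1)$. A path $\gamma$ from $0$ therefore has probability
\begin{equation}\label{eq:path}
\P_a(\gamma)=\frac{\prod_e(a)_{N_e}}{\prod_v2^{N_v}(b_v)_{N_v}}.
\end{equation}

\subsection{The random environment on $\Z^d$}

Let $(J_e)$ be independent $\Gam(a,1)$ variables. Given $J$, let $(V_x)$ be the positive random potential of \cite{SZ}, where it is denoted $2\beta$. Its conditional law does not involve $a$. Put $(Hu)(x):=V_xu(x)-\sum_{y\sim x}J_{xy}u(y)$.

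The \emph{weight} of a path $x_0,\dots,x_k$ is $\prod_{j<k}J_{x_jx_{j+1}}/V_{x_j}$. For $U\subseteq\Z^d$, let $V_yg_U(x,y)$ be the total weight of the paths from $x$ to $y$ within $U$. Then
\[
f_U(x,y):=g_U(x,y)/g_U(y,y)
\]
is the total weight of those that reach $y$ only at their end. We omit the subscript when $U=\Z^d$. For finite $U$, set $h_U(x):=\sum_{y\in U,\,z\notin U}g_U(x,y)J_{yz}$. The \emph{wired graph} of $U$ is obtained by collapsing $U^c$ to one vertex $\partial$ and adding the values of $J$ on parallel edges.

\begin{theorem}[Schr\"odinger representation \cite{ST,STZ,SZ}]\label{thm:SZ}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The law of $(J,V)$ is invariant under lattice symmetries and ergodic under translations, and $V_x/2\sim\Gam(da+\frac12,1)$. Say that $V_x$, $x\in U$, and the $J_e$ with $e$ meeting $U$ are \emph{attached} to $U$. The variables attached to two sets at distance at least $2$ are independent. Given $J$, the law of $V|_U$ depends only on the $J_e$ attached to $U$.
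\item Let $U$ be finite. Given $J$, the vector $V|_U$ is a marginal of the law on the wired graph with density proportional to
\begin{equation}\label{eq:density}
\1(\widehat H\text{ is positive definite})\,\exp\Bigl(-\tfrac12\sum_{x\in U\cup\{\partial\}}V_x\Bigr)(\det\widehat H)^{-1/2},
\end{equation}
where $\widehat H$ is the operator $H$ of that graph. The matrix $g_U$ is the inverse of the restriction of $H$ to $U$.
\item Almost surely $g$ is finite, and $h_U\to h$ as $U$ increases to $\Z^d$, with $Hh=0$. Let $\chi$ be an independent chi-square variable with one degree of freedom, and put
\[
\varphi(x):=g(0,x)+h(0)h(x)/\chi,\qquad w_{xy}:=J_{xy}\varphi(x)\varphi(y).
\]
Then $\P_a$ is the mixture of the laws $P^w$ of the chains with transition probabilities $p(x,y)=w_{xy}/w_x$, where $w_x:=\sum_{y\sim x}w_{xy}$.
\end{enumerate}
\end{theorem}

The marginal in (i) follows by integrating the Laplace transform in \cite[Proposition~1]{SZ} over $J$. We also write $\P_a$ and $\E_a$ for the joint law of environment and walk. Let $\widehat g_U:=\widehat H^{-1}$ and $\widehat f_U(x,y):=\widehat g_U(x,y)/\widehat g_U(y,y)$.

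\begin{theorem}[Monotonicity \cite{Poud}]\label{thm:mono}
Under \eqref{eq:density}, the expectation of a convex function of $\widehat f_U(x,y)$ is nonincreasing in each of the parameters $J_e$.
\end{theorem}

We will use the following known consequence of \eqref{eq:density} many times.

\begin{lemma}[Diagonal bound]\label{lem:diag}
Let $U$ be finite and $x\in U$. Given $J$ and $V|_{U\setminus\{x\}}$, the probability that $g_U(x,x)>t$ is at most $t^{-1/2}$. Consequently, for $S\subseteq U$ and $0<\sigma\le\frac14$,
\begin{equation}\label{eq:diag}
\E_a\Bigl[\max_{z\in S}g_U(z,z)^\sigma\,\Big|\,J,\ V|_{U\setminus S}\Bigr]\le(4|S|)^{2\sigma}.
\end{equation}
\end{lemma}

\begin{proof}
Fix all potentials of the wired graph except $V_x$. The Schur complement $y:=1/\widehat g_U(x,x)$ is a translate of $V_x$, and $\det\widehat H$ is proportional to $y$. So $y$ has density proportional to $y^{-1/2}\ee^{-y/2}$ on $(0,\infty)$, which is the law of $\chi$. The first claim follows because $g_U\le\widehat g_U$. A union bound shows that the left side of \eqref{eq:diag} for $\sigma=\frac14$ is at most $\int_0^\infty\min(1,|S|u^{-2})\,du=2\sqrt{|S|}$. Jensen's inequality gives the other exponents.
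\end{proof}

In particular, $\P_a(g(x,x)>t)\le t^{-1/2}$, while $g(x,x)\ge1/V_x$. Hence $|\log g(x,x)|$, $|\log V_x|$ and $|\log J_e|$ all have exponential tails.

\section{The Decay Norm of the Environment}\label{sec:norm}

\subsection{A stationary metric}

Define
\[
\rho_U(x,y):=\log\frac{g_U(x,x)g_U(y,y)}{g_U(x,y)^2}=-\log\bigl(f_U(x,y)f_U(y,x)\bigr),\qquad\rho:=\rho_{\Z^d}.
\]
Positive definiteness gives $\rho_U\ge0$. Restricting to paths through $y$ gives $g_U(x,z)\ge f_U(x,y)g_U(y,z)$, and hence the triangle inequality for $\rho_U$. The path interpretation of $f_U$ shows that $\rho_U$ decreases to $\rho$ as $U$ increases to $\Z^d$. For an edge $e=\{x,y\}\subseteq U$, it also gives
\begin{equation}\label{eq:edge}
\rho_U(x,y)\le r_e:=\log\bigl(V_xV_y/J_e^2\bigr),
\end{equation}
and $r_e$ has an exponential tail.

For $z\in\Z^d$, subadditivity allows us to define
\begin{equation}\label{eq:normdef}
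\|z\|_a:=\lim_{k\to\infty}\frac{\E_a\rho(0,kz)}k=\inf_{k\ge1,\ U\text{ finite}}\frac{\E_a\rho_U(0,kz)}k.
\end{equation}
This function extends to a seminorm on $\R^d$ that is invariant under lattice symmetries. Thus $\|e_1\|_a|x|_\infty\le\|x\|_a\le\|e_1\|_a|x|$, and the seminorm is either a norm or identically zero.

\begin{lemma}[Upper deviations]\label{lem:upper}
For every $\varepsilon>0$ there are $c,C$ such that, for all $x,y$ and $u\ge0$,
\[
\P_a\bigl(\rho(x,y)>(\|e_1\|_a+\varepsilon)|x-y|+u\bigr)\le C\ee^{-cu}.
\]
\end{lemma}

\begin{proof}
Choose an integer $\ell$ and a box $U$ with $\E_a\rho_U(0,\ell e_1)\le(\|e_1\|_a+\varepsilon/2)\ell$. Join $x$ to $y$ by $d$ straight segments, and cut these into pieces of length $\ell$ and fewer than $d\ell$ single edges. Then $\rho(x,y)$ is bounded by a sum of at most $|x-y|/\ell$ copies of $\rho_U(0,\ell e_1)$ and fewer than $d\ell$ variables $r_e$. The copies have exponential tails, and they split into a bounded number of independent families. For small $\lambda>0$, H\"older's inequality therefore gives
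\[
\E_a\ee^{\lambda\rho(x,y)}\le C\exp\bigl(\lambda(\|e_1\|_a+\varepsilon)|x-y|\bigr).
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proposition}[Almost sure decay]\label{prop:decay}
For every $a>0$, almost surely as $|x|\to\infty$,
\[
\rho(0,x)=\|x\|_a+o(|x|),\qquad\log g(0,x)=-\tfrac12\|x\|_a+o(|x|).
\]
If $\|\cdot\|_a$ is a norm, then $h=0$ and
\begin{equation}\label{eq:wdecay}
\log w_e=-\|e\|_a+o(|e|).
\end{equation}
\end{proposition}

\begin{proof}
By Kingman's theorem, $\rho(0,kz)/k$ converges almost surely and in $L^1$ for each $z\in\Z^d$. The limit is invariant under every translation $y$, because
\[
|\rho(y,y+kz)-\rho(0,kz)|\le\rho(0,y)+\rho(kz,kz+y)=o(k).
\]
By ergodicity it equals $\|z\|_a$.

Given $\varepsilon>0$, there is a finite set of vectors $z$ such that every large $x$ is within $\varepsilon|x|$ of some multiple $kz$. Lemma~\ref{lem:upper} and Borel--Cantelli give $\rho(x,kz)\le C\varepsilon|x|$ for all large $x$. This proves the first assertion. The second follows because $\log g(x,x)=O(\log|x|)$ almost surely.

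Likewise $\log J_e=O(\log|e|)$. If $\|\cdot\|_a$ is a norm, then $g(x,\cdot)$ decays exponentially, so $h_U(x)\to0$ along boxes. Thus $\varphi=g(0,\cdot)$, and \eqref{eq:wdecay} follows.
\end{proof}

\subsection{The localized phase}

To compute expectations we need more than almost sure decay. The next proposition shows that almost sure decay automatically improves to decay of moments.

\begin{proposition}[Decay of fractional moments]\label{prop:criterion}
The seminorm $\|\cdot\|_a$ is a norm if and only if there are $s,c,C>0$ with
\begin{equation}\label{eq:fm}
\E_a\,g(0,x)^s\le C\ee^{-c|x|},\qquad x\in\Z^d.
\end{equation}
The set of $a$ for which this holds is open.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:criterion}.
\end{proof}

Let $\|\cdot\|_{\rm E}$ be the time constant of first-passage percolation on $\Z^d$ with independent mean-one exponential edge times. Its unit ball is the limit shape of the bond Eden model.

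\begin{theorem}[The localized phase]\label{thm:phase}
There is $a_*\in(0,\infty]$ such that $\|\cdot\|_a$ is a norm for $a<a_*$ and vanishes for $a\ge a_*$. For $a<a_*$, let $B_a:=\{x\in\R^d:\|x\|_a\le1\}$.
\begin{enumerate}[label=(\roman*)]
\item If $\theta<a<a_*$, then $B_\theta\subseteq B_a$.
\item If $a_*<\infty$, then $\bigcup_{a<a_*}B_a=\R^d$. This case occurs for every $d\ge3$.
\item There is a constant $C_d$ such that, for all sufficiently small $a$ and all $x$,
\[
(1-C_da)\|x\|_{\rm E}\le\tfrac a2\|x\|_a\le(1+C_da)\|x\|_{\rm E}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (iii) is proved in Appendix~\ref{app:eden}. It shows that $\|\cdot\|_a$ is a norm for small $a$.

Suppose that $\|\cdot\|_a$ is a norm and $\theta<a$. We have $\widehat f_U\ge f_U$, and the Gamma variables can be coupled monotonically. Theorem~\ref{thm:mono} therefore gives
\begin{equation}\label{eq:monochain}
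\E_\theta[-\log f_U(x,0)]\ge\E_\theta[-\log\widehat f_U(x,0)]\ge\E_a[-\log\widehat f_U(x,0)].
\end{equation}
Both $f_U(x,0)$ and $\widehat f_U(x,0)$ lie between the weight of a fixed path from $x$ to $0$ and the reciprocal of the weight of its reversal. Their logarithms are thus dominated by an integrable variable.

The Schur complement formula and the proof of Lemma~\ref{lem:diag}, applied at $\partial$, let us write $\widehat g_U(x,y)=g_U(x,y)+h_U(x)h_U(y)/\chi$. Under $\P_a$ we have $h=0$, so $\widehat f_U(x,0)\to f(x,0)$. By stationarity, $-2\log f(x,0)$ and $\rho(0,x)$ have the same mean. Letting $U$ increase to $\Z^d$ in \eqref{eq:monochain} gives $\E_\theta\rho(0,x)\ge\E_a\rho(0,x)$. Hence $\|\cdot\|_\theta\ge\|\cdot\|_a$. Together with Proposition~\ref{prop:criterion}, this proves the existence of $a_*$ and part (i).

For a finite $U$, the joint law of the variables attached to $U$ is continuous in $a$ in total variation. Indeed, the KL divergence between its values at $a$ and $\theta$ is $\Lambda(a,\theta)$ times the number of edges meeting $U$. By \eqref{eq:edge}, it follows that $\E_a\rho_U(0,ke_1)$ is continuous in $a$ for each box $U$ containing both points. So $\|e_1\|_a$ is upper semicontinuous, by \eqref{eq:normdef}. If $a_*<\infty$, then $\|e_1\|_{a_*}=0$, and hence $\|e_1\|_a\to0$ as $a\uparrow a_*$.

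Finally, for $a<a_*$ the conductances are summable by \eqref{eq:wdecay}, so the walk is recurrent. For $d\ge3$ it is transient when $a$ is large \cite{DST}.
\end{proof}

\begin{remark}
For $d=1$ the walk is recurrent, so $h=0$ by \cite[Theorem~1]{SZ} and \eqref{eq:wdecay} holds. On each half-line the probabilities of stepping outward are independent $\mathrm{Beta}(\frac a2,\frac{a+1}2)$ variables \cite{Pem}. Hence $\|e_1\|_a=\Psi(\frac{a+1}2)-\Psi(\frac a2)$ and $a_*(1)=\infty$.
\end{remark}

\section{The Limit Shape of the Range}\label{sec:shape}

\begin{theorem}[Shape theorem]\label{thm:shape}
Let $a<a_*$. Almost surely, for every $\varepsilon\in(0,1)$ and all sufficiently large $T$,
\[
(1-\varepsilon)(\log T)B_a\cap\Z^d\ \subseteq\ \cR_T\ \subseteq\ (1+\varepsilon)(\log T)B_a.
\]
Moreover, almost surely,
\begin{equation}\label{eq:profile}
\sup_e\Bigl|\log\bigl(1+N_e(T)\bigr)-\bigl(\log T-\|e\|_a\bigr)_+\Bigr|=o(\log T),
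\end{equation}
and the same holds for the vertex counts. The ratio $R_T/(\log T)^d$ converges to $\Vol(B_a)$ almost surely and in every $L^p$ with $p<\infty$.

If $a\ge a_*$, then $R_T/(\log T)^d\to\infty$ almost surely.
\end{theorem}

\begin{proof}
The range and the counts increase with $T$, so for the almost sure statements it suffices to take $T=\lceil\ee^n\rceil$ with $n$ an integer. In Steps 1 and 2 we fix an environment satisfying \eqref{eq:wdecay}, normalized by $\sum_xw_x=1$, and we fix $\varepsilon\in(0,\frac13)$. For large $n$,
\[
\bigl|\log w_e+\|e\|_a\bigr|\le\varepsilon n\qquad\text{whenever }\|e\|_a\le2n.
\]

\paragraph{Step 1: upper bounds on the counts.}
Reversibility gives
\begin{equation}\label{eq:rev}
P^w(X_t=x)\le w_x/w_0,\qquad\text{and hence}\qquad E^wN_e(T)\le2Tw_e/w_0.
\end{equation}
Summing over edges and using \eqref{eq:wdecay}, the probability of crossing any edge with $\|e\|_a>(1+\varepsilon)n$ is at most $\ee^{-\varepsilon n/2}$ for large $n$. For each of the other $O(n^d)$ edges, Markov's inequality gives
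\[
P^w\bigl(N_e(T)>\ee^{n-\|e\|_a+2\varepsilon n}\bigr)=O(\ee^{-\varepsilon n}).
\]

\paragraph{Step 2: lower bounds on the counts.}
Let $e=\{x,y\}$. By Kac's formula for the chain of directed edges, the mean time between successive steps from $x$ to $y$ is $1/w_e$. During this time the walk goes from $y$ back to $x$, and then waits to make that step. Each of these two stages thus has mean at most $1/w_e$.

Suppose that $\|e\|_a\le(1-3\varepsilon)n$. Join $0$ to $x$ by a lattice path that stays within bounded distance of the straight segment. It has at most $Cn$ edges, each of norm at most $\|e\|_a+C$. The mean time until $e$ has been crossed $k$ times is therefore at most $C(n+k)\ee^{\|e\|_a+\varepsilon n}$. Taking $k=\lceil\ee^{n-\|e\|_a-2\varepsilon n}\rceil$, we obtain
\[
P^w\bigl(N_e(T)<\ee^{n-\|e\|_a-2\varepsilon n}\bigr)=O(\ee^{-\varepsilon n}).
\]

The bounds of Steps 1 and 2 remain summable in $n$ after a union bound over edges. Borel--Cantelli proves the inclusions and \eqref{eq:profile}. The vertex counts follow from $|2N_v-\sum_{e\ni v}N_e|\le1$.

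\paragraph{Step 3: moments.}
We return to the normalization of Theorem~\ref{thm:SZ}. Since $H\varphi=\1_{\{0\}}$, we have
\begin{equation}\label{eq:wx}
w_x\le V_x\varphi(x)^2.
\end{equation}
Also $w_0\ge J_{0e_1}g(0,0)g(0,e_1)\ge J_{0e_1}^2/(V_0^2V_{e_1})$. By \eqref{eq:fm} and H\"older's inequality, there is $s\in(0,1)$ with
\begin{equation}\label{eq:wmoment}
\E_a(w_x/w_0)^s\le C\ee^{-c|x|}.
\end{equation}
For $x\ne0$, \eqref{eq:rev} now gives $\P_a(x\in\cR_T)\le\E_a\min(1,Tw_x/w_0)\le CT^s\ee^{-c|x|}$. So all moments of $\max_{t\le T}|X_t|/n$ are bounded, and the convergence in $L^p$ follows.

\paragraph{Step 4: the case $a\ge a_*$.}
By \eqref{eq:wx}, which holds for every $a$, we have $p(x,y)\ge J_{xy}\varphi(y)/(V_x\varphi(x))$. The factors $\varphi$ cancel along a closed path, so its quenched probability is at least its weight.

For $y\ne x$, let $q(x,y)$ be the quenched probability that an excursion from $x$ visits $y$. The number $\ee^{-\rho(x,y)}=f(x,y)f(y,x)$ is the weight of the closed paths that run from $x$ until they hit $y$, and then until they hit $x$. Each of these is a closed path at $x$ followed by one excursion that visits $y$. Therefore
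\[
q(x,y)\ge\frac{\ee^{-\rho(x,y)}}{V_xg(x,x)}.
\]

Fix $K\ge1$, and consider the pairs $(x,y)$ with $|x|\le(Kn)^d$ and $0<|x-y|_\infty\le Kn$. Their number is polynomial in $n$. Since $\|e_1\|_a=0$, Lemmas~\ref{lem:upper} and~\ref{lem:diag} show that, almost surely for large $n$, all these pairs satisfy $\rho(x,y)\le n/4$ and $V_xg(x,x)\le\ee^{n/4}$. They then satisfy $q(x,y)\ge\ee^{-n/2}$.

If $R_T\le(Kn)^d$, then for one of these pairs $x$ has been visited at least $T/(Kn)^d$ times and $y$ has not been visited. For a given pair, this has quenched probability at most $(1-\ee^{-n/2})^{T/(Kn)^d-1}$. By Borel--Cantelli, $R_T>(Kn)^d$ eventually. Since $K$ was arbitrary, the proof is complete.
\end{proof}

\section{KL Divergence Between Trajectory Laws}\label{sec:kl}

Let $\ell_T(\theta)$ be the logarithm of the $\P_\theta$-probability of the observed path $X_0^T$. The Fisher information and the KL divergence per site will be
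\begin{align*}
\cI(u)&:=d\,\Psi_1(u)-d^2\,\Psi_1\bigl(du+\tfrac12\bigr),\\
\kappa(a,\theta)&:=\int_a^\theta(\theta-u)\,\cI(u)\,du=d\,\Lambda(a,\theta)-\Lambda\bigl(da+\tfrac12,d\theta+\tfrac12\bigr).
\end{align*}
The inequalities $\Psi_1(x+\frac12)<1/x<\Psi_1(x)$ show that $\cI>0$. Hence $\kappa(a,\theta)>0$ for $\theta\ne a$.

\subsection{Asymptotics of the likelihood}

\begin{lemma}[Score and observed information]\label{lem:score}
Let $a<a_*$ and $S_T:=\ell_T'(a)$. The following hold under $\P_a$.
\begin{enumerate}[label=(\roman*)]
\item Uniformly for $u$ in compact subsets of $(0,\infty)$, we have $|\ell_T''(u)|\le CR_T$, and $-\ell_T''(u)/n^d\to\Vol(B_a)\,\cI(u)$ almost surely.
\item $S_T$ is a centered martingale, and $S_T/n^d\to0$ almost surely and in $L^2$.
\item $S_T/n^{d/2}$ converges in law to $\mathcal N\bigl(0,\Vol(B_a)\,\cI(a)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
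By \eqref{eq:path},
\[
-\ell_T''(u)=\sum_e\bigl[\Psi_1(u)-\Psi_1(u+N_e)\bigr]-d^2\sum_v\bigl[\Psi_1(b_v(u))-\Psi_1(b_v(u)+N_v)\bigr].
\]
Each summand is bounded and vanishes when its count is zero. By Theorem~\ref{thm:shape}, there are $(1+o(1))\Vol(B_a)n^d$ visited vertices and asymptotically $d$ times as many crossed edges. On all but $o(n^d)$ of them the counts tend to infinity uniformly. This proves (i).

If the step at time $t$ leaves $v$ along $e$, put $\xi_t:=1/L_e(t)-2d/L_v(t)$. Then $S_T=\sum_{t<T}\xi_t$, and $|\xi_t|\le1/a$. The conditional mean of $\xi_t$ is
\[
\sum_{e\ni v}\frac{L_e}{L_v}\cdot\frac1{L_e}-\frac{2d}{L_v}=0.
\]
Before the $j$th crossing of $e$ we have $L_e=a+j-1$, and before the $j$th departure from $v$ we have $L_v\ge2da+2(j-1)$. Summing squared reciprocals gives the pathwise bound $\sum_{t<T}\xi_t^2\le CR_T$. Thus $\E_aS_T^2\le Cn^d$. Doob's inequality and Borel--Cantelli along $T=\lceil\ee^{k^2}\rceil$ prove (ii).

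The identity $\xi_t^2=L_e^{-2}-4d^2L_v^{-2}-(4d/L_v)\xi_t$ gives
\[
\sum_{t<T}\xi_t^2=-\ell_T''(a)-\sum_{t<T}\frac{4d}{L_{X_t}(t)}\,\xi_t.
\]
The last sum is a martingale with variance $O(n^d)$. Hence $n^{-d}\sum_{t<T}\xi_t^2\to\Vol(B_a)\,\cI(a)$ in probability. Part (iii) follows from the martingale central limit theorem \cite[Theorem~3.2]{HH}.
\end{proof}

\begin{theorem}[Growth of the KL divergence]\label{thm:kl}
Let $a,\theta>0$ be distinct. If $a<a_*$, then, $\P_a$-almost surely and in $L^1(\P_a)$,
\begin{equation}\label{eq:llr}
\frac{\ell_T(a)-\ell_T(\theta)}{(\log T)^d}\longrightarrow\Vol(B_a)\,\kappa(a,\theta).
\end{equation}
In particular, $\KL(P_a^{(T)}\|P_\theta^{(T)})/(\log T)^d$ has the same limit. If $a\ge a_*$, this ratio tends to infinity.
\end{theorem}

\begin{proof}
Taylor's formula reads
\begin{equation}\label{eq:taylor}
\ell_T(a)-\ell_T(\theta)=(a-\theta)S_T-\int_a^\theta(\theta-u)\,\ell_T''(u)\,du.
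\end{equation}
Lemma~\ref{lem:score} gives almost sure convergence. It also gives convergence in $L^1$, because $R_T/n^d$ is uniformly integrable.

For the last assertion, consider the step just after the first visit to a vertex other than $0$. Under $\P_\theta$, it backtracks with probability $(\theta+1)/(2d\theta+1)$, which is strictly decreasing in $\theta$. The chain rule for relative entropy therefore gives, for every $a$,
\begin{equation}\label{eq:kllower}
\KL\bigl(P_a^{(T)}\|P_\theta^{(T)}\bigr)\ge c(a,\theta)\bigl(\E_aR_{T-1}-1\bigr),\qquad c(a,\theta)>0.
\end{equation}
Now use Theorem~\ref{thm:shape} and Fatou's lemma.
\end{proof}

\subsection{Testing and estimation from one trajectory}

\begin{corollary}[Stein exponent]
Let $a<a_*$, $\theta\ne a$ and $\alpha\in(0,1)$. Consider the tests of $\P_a$ against $\P_\theta$ based on one path $X_0^T$ whose type-I error is at most $\alpha$. Their smallest type-II error is
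\[
\exp\Bigl(-\bigl(\Vol(B_a)\,\kappa(a,\theta)+o(1)\bigr)(\log T)^d\Bigr).
\]
\end{corollary}

\begin{proof}
Let $D$ be the limit in \eqref{eq:llr} and let $\delta>0$. Accept $\P_a$ when $\ell_T(a)-\ell_T(\theta)\ge(D-\delta)n^d$. The type-I error tends to zero, and the type-II error is at most $\ee^{-(D-\delta)n^d}$. Conversely, take any acceptance set of $\P_a$-probability at least $1-\alpha$, and intersect it with $\{\ell_T(a)-\ell_T(\theta)\le(D+\delta)n^d\}$. This shows that its $\P_\theta$-probability is at least $(1-\alpha-o(1))\ee^{-(D+\delta)n^d}$.
\end{proof}

\begin{theorem}[Efficient estimation]
Let $a<a_*$ and $\Sigma:=\Vol(B_a)\,\cI(a)$. The model is locally asymptotically normal at $a$: for each $z\in\R$, almost surely under $\P_a$,
\[
\ell_T\bigl(a+zn^{-d/2}\bigr)-\ell_T(a)=z\,n^{-d/2}S_T-\tfrac12z^2\Sigma+o(1),
\]
and $n^{-d/2}S_T$ converges in law to $\mathcal N(0,\Sigma)$. Let $\widehat a_T$ maximize $\ell_T$ over a fixed compact subinterval of $(0,\infty)$ with $a$ in its interior. Then $\widehat a_T\to a$ almost surely, $\widehat a_T$ is asymptotically efficient, and
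\begin{equation}\label{eq:clt}
\sqrt{R_T\,\cI(\widehat a_T)}\,\bigl(\widehat a_T-a\bigr)\Longrightarrow\mathcal N(0,1).
\end{equation}
\end{theorem}

\begin{proof}
The expansion follows from \eqref{eq:taylor} and Lemma~\ref{lem:score}. The same two facts show that \eqref{eq:llr} holds uniformly for $\theta$ in the interval. The limit is continuous and vanishes only at $\theta=a$, so $\widehat a_T\to a$.

Eventually $\ell_T'(\widehat a_T)=0$, and the mean value theorem gives
\[
n^{d/2}(\widehat a_T-a)=(1+o(1))\,\Sigma^{-1}n^{-d/2}S_T.
\]
Under local asymptotic normality, this is the expansion of a best regular estimator \cite[Chapter~8]{vdV}. Since $R_T/n^d\to\Vol(B_a)$, it also gives \eqref{eq:clt}.
\end{proof}

The confidence intervals obtained from \eqref{eq:clt} require no knowledge of $B_a$.

\section{Mutual Information Between Environment and Trajectory}\label{sec:mi}

On a finite graph this mutual information is $O(\log T)$ \cite{DA26}. On the lattice, its leading constant depends on the whole profile \eqref{eq:profile}.

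\begin{theorem}[Growth of the mutual information]\label{thm:mi}
For $a<a_*$,
\[
I(w;X_0^T)\sim\frac{d}{2(d+1)}\,\Vol(B_a)\,(\log T)^{d+1}.
\]
\end{theorem}

\begin{proof}
For $e=\{u,v\}$, put $Y_e:=w_e/\sqrt{w_uw_v}$, so that $Y_e^2=p(u,v)p(v,u)$. Along any path from $0$,
\begin{equation}\label{eq:halfdeg}
\tfrac12\sum_{e\ni v}N_e=N_v+\tfrac12\1(v=X_T)-\tfrac12\1(v=0).
\end{equation}
The quenched probability of the observed path is therefore $\sqrt{w_{X_T}/w_0}\,\prod_eY_e^{N_e}$.

We first compute the posterior mean of $\log Y_e$ for a crossed edge $e$. Inserting $k$ round trips across $e$ multiplies the quenched probability of the path by $Y_e^{2k}$. By \eqref{eq:path},
\[
\E_a\bigl[Y_e^{2k}\mid X_0^T\bigr]=\frac{(a+N_e)_{2k}}{4^k(b_u+N_u)_k(b_v+N_v)_k}.
\]
Multiply $4Y_e^2$ by two independent Gamma variables with shapes $b_u+N_u$ and $b_v+N_v$. The product has the moments of the square of a $\Gam(a+N_e,1)$ variable. These satisfy Carleman's condition on the half-line, so the two laws agree. Taking logarithms gives
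\[
\E_a\bigl[\log Y_e\mid X_0^T\bigr]=\Psi(a+N_e)-\tfrac12\Psi(b_u+N_u)-\tfrac12\Psi(b_v+N_v)-\log2.
\]

Next, $\E_a|\log(w_{X_T}/w_0)|=O(n)$. The positive part has bounded mean because $\sum_x(w_x/w_0)^s$ is integrable, by \eqref{eq:wmoment}. For the negative part, \eqref{eq:rev} gives $\P_a(w_{X_T}/w_0\le u)\le(2T+1)^du$.

The mutual information is the mean of the quenched log-likelihood minus $\ell_T(a)$. The preceding formulas, with \eqref{eq:path} and \eqref{eq:halfdeg}, give
\[
I(w;X_0^T)=\E_a\Bigl[\sum_e\Lambda(a+N_e,a)-\sum_v\Lambda(b_v+N_v,b_v)\Bigr]+O(n).
\]
For fixed $p$, Stirling's formula gives $\Lambda(p+N,p)=N-(p-\frac12)\log(1+N)+O(1)$, and the error is zero when $N=0$. The linear terms cancel, since $\sum_eN_e=\sum_vN_v=T$. As $\E_aR_T=O(n^d)$, we obtain
\begin{equation}\label{eq:misum}
I(w;X_0^T)=\E_a\Bigl[da\sum_v\log(1+N_v)-\bigl(a-\tfrac12\bigr)\sum_e\log(1+N_e)\Bigr]+O(n^d).
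\end{equation}

By Theorem~\ref{thm:shape}, the vertex sum is almost surely asymptotic to
\[
\int_{\R^d}\bigl(n-\|x\|_a\bigr)_+\,dx=\frac{\Vol(B_a)}{d+1}\,n^{d+1},
\]
and the edge sum to $d$ times this quantity. Both sums are at most $CnR_T$, so their expectations have the same asymptotics. The resulting coefficient in \eqref{eq:misum} is $da-d(a-\frac12)=d/2$.
\end{proof}

\section{The First Return Time}\label{sec:return}

Let $\tau:=\inf\{t\ge1:X_t=0\}$. The tail of $\tau$ is tied to the growth of the range by an exact identity. Put
\[
m(k):=\frac{(da+1)_{k-1}}{(da+\frac12)_{k-1}}\sim\frac{\Gamma(da+\frac12)}{\Gamma(da+1)}\sqrt k.
\]

\begin{lemma}[Reversal identity]\label{lem:reversal}
For all $a>0$ and $t\ge1$,
\[
\P_a(\tau>t)=\E_a\bigl[m(N_0(t))\,\1(X_t\notin\cR_{t-1})\bigr].
\]
\end{lemma}

\begin{proof}
Let $\gamma$ be a path of length $t$ that does not return to $0$ and visits its endpoint $k$ times. Reverse it, and translate it to start at $0$. The resulting path $\gamma^*$ departs from $0$ exactly $k$ times and ends at a new vertex. This correspondence is a bijection.

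In \eqref{eq:path}, the factors for $\gamma$ and $\gamma^*$ agree except at the two ends. These contribute $2^k\,da\,(da+\frac12)_{k-1}$ to the denominator for $\gamma$, and $2^k(da)_k$ for $\gamma^*$. Hence $\P_a(\gamma)=m(k)\P_a(\gamma^*)$.
\end{proof}

\begin{theorem}[Return-time asymptotics]\label{thm:return}
Let $a<a_*$ and $\pi_0:=w_0/\sum_xw_x$. Then
\begin{equation}\label{eq:sqrt}
\E_a\sqrt{\tau\wedge T}\sim\frac{\Gamma(da+\frac12)}{2\,\Gamma(da+1)}\,\E_a\bigl[\sqrt{\pi_0}\,\bigr]\,\Vol(B_a)\,(\log T)^d.
\end{equation}
Moreover, $\sqrt T\,\P_a(\tau>T)$ is $o((\log T)^d)$, and it is at least $c(\log T)^{d-1}$ for all large $T$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reversal},
\[
\E_a\sqrt{\tau\wedge T}=1+\E_a\sum_{1\le t<T}\bigl(\sqrt{t+1}-\sqrt t\bigr)\,m(N_0(t))\,\1(X_t\notin\cR_{t-1}).
\]
The coefficient of the indicator is bounded by a constant. Since $N_0(t)/t\to\pi_0$, it converges almost surely to $\sqrt{\pi_0}\,\Gamma(da+\frac12)/(2\Gamma(da+1))$. The indicators sum to $R_{T-1}-1$, so Theorem~\ref{thm:shape} gives \eqref{eq:sqrt}. The upper bound follows from
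\[
\bigl(\sqrt T-\sqrt{T/2}\bigr)\P_a(\tau>T)\le\E_a\sqrt{\tau\wedge T}-\E_a\sqrt{\tau\wedge(T/2)}=o(n^d).
\]

For the lower bound, let $\sigma$ be the last visit to $0$ up to time $3T$. Let $\mathcal A_0$ be the event that $[0,T]$ contains at least $\delta T$ visits to $0$. Let $\mathcal A\subseteq\mathcal A_0$ require in addition that $\sigma\ge2T$, and that $[\sigma-T,\sigma]$ contains at least $\delta T$ visits to $0$. For small $\delta$ and large $T$, positive recurrence gives $\P_a(\mathcal A)\ge\frac12$.

If $X_t$ has an unvisited neighbor, the next vertex is new with conditional probability at least $a/L_{X_t}(t)$. Let $D$ be the set of $v\in\cR_\sigma\setminus\{0\}$ that have a neighbor outside $\cR_\sigma$. Applying Lemma~\ref{lem:reversal} at the times $T+1,\dots,3T$, we get
\begin{align*}
2T\,\P_a(\tau>T)&\ge c\sqrt T\,\E_a\Bigl[\1_{\mathcal A_0}\sum_{T\le t<3T}\frac{\1(X_t\text{ has a neighbor outside }\cR_t)}{L_{X_t}(t)}\Bigr]\\
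&\ge c\sqrt T\,\E_a\Bigl[\1_{\mathcal A}\sum_{v\in D}\frac{\#\{t\in[T,\sigma):X_t=v\}}{L_v(\sigma)}\Bigr].
\end{align*}

Reversing the path on $[0,\sigma]$ preserves its probability \eqref{eq:path}, as well as $\sigma$, $\mathcal A$, $D$ and $L_v(\sigma)$. On $\mathcal A$, each visit to $v\in D$ before time $\sigma$ falls in $[T,\sigma)$ for the path or for its reversal. The last expectation is thus at least
\[
\frac12\,\E_a\Bigl[\1_{\mathcal A}\sum_{v\in D}\frac{N_v(\sigma)}{2da+2N_v(\sigma)}\Bigr]\ge c\,\E_a\bigl[\1_{\mathcal A}|D|\bigr].
\]
Each line parallel to $e_1$ that meets $\cR_\sigma$ has a last point in $\cR_\sigma$. By the shape theorem, $|D|\ge cn^{d-1}$ on $\mathcal A$, outside an event of probability $o(1)$. This proves the lower bound.
\end{proof}

By \eqref{eq:sqrt}, $\sum_{k\le K}\ee^{k/2}\,\P_a(\tau>\ee^k)=O(K^d)$. The lower bound therefore has the correct order on average over scales.

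\section{Discussion and Open Problems}

The threshold $a_*$ has three equivalent descriptions. Below it, and only there, the Green function decays exponentially, the range has order $(\log T)^d$, and the trajectory-level KL divergence has order $(\log T)^d$. Our methods do not locate $a_*$. Any proof of \eqref{eq:fm} for a given $a$ makes all the results above available for that $a$.

A first problem is the growth of information for $a\ge a_*$. Lemma~\ref{lem:reversal} and Cauchy--Schwarz give $\P_a(\tau=\infty)^2\le C\,\E_a[N_0(\infty)]\,\P_a(X_t\notin\cR_{t-1})$. By \eqref{eq:kllower}, the KL divergence thus grows linearly in $T$ whenever the number of returns has finite mean. We do not know the growth at $a_*$, or the rate at which $\Vol(B_a)$ diverges as $a\uparrow a_*<\infty$.

A second problem concerns finer properties of the shape. Theorem~\ref{thm:phase}(iii) suggests that the boundary of the range fluctuates like that of a first-passage ball. A sufficiently precise estimate of $\E_a[R_{2T}-R_T]$ should also turn \eqref{eq:sqrt} into an asymptotic formula for $\P_a(\tau>T)$ at every scale.

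\appendix

\section{Proof of Proposition~\ref{prop:criterion}}\label{app:criterion}

If \eqref{eq:fm} holds, Borel--Cantelli and Proposition~\ref{prop:decay} show that $\|\cdot\|_a$ is a norm. For the converse, we pass through a condition on one finite box.

Fix an integer $L\ge\ee^8$. For $i\in\Z^d$, let $Q_i:=Li+\{0,\dots,L-1\}^d$. Let $Q_i'$ be the union of the $Q_j$ with $|j-i|_\infty\le1$, and let $Q_i''$ consist of $Q_i'$ and its neighbors. Define
\[
\Phi_i:=\Bigl(\max_{u\in Q_i}h_{Q_i'}(u)\Bigr)\sum_{z\in Q_i'',\ z'\notin Q_i''}J_{zz'}.
\]
This depends only on the variables attached to $Q_i''$. In particular, the $\Phi_i$ whose indices lie in one residue class modulo $4$ are independent. The condition is
\begin{equation}\label{eq:fsc}
\E_a\,\Phi_0^{1/\log L}<\varepsilon_d\qquad\text{for some }L\ge\ee^8,
\end{equation}
where $\varepsilon_d>0$ is chosen in Step 3 and depends only on $d$.

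By positive definiteness, $g_U(u,y)\le\max\{g_U(u,u),g_U(y,y)\}$. With \eqref{eq:diag}, this gives $\E_a\Phi_0^{1/4}\le CL^d$. Jensen's inequality then gives
\begin{equation}\label{eq:phi2}
\E_a\,\Phi_0^{2/\log L}\le C,
\end{equation}
uniformly in $L$ and locally uniformly in $a$. The law of the variables attached to $Q_0''$ is continuous in $a$ in total variation. So \eqref{eq:phi2} shows that \eqref{eq:fsc} is an open condition on $a$. It remains to show that the norm property implies \eqref{eq:fsc}, and that \eqref{eq:fsc} implies \eqref{eq:fm}.

\paragraph{Step 1: the norm property implies \eqref{eq:fsc}.}
Fix a small $\eta>0$. Choose a bounded number of base points in $Q_0$ such that each $u\in Q_0$ is within $\ell^1$ distance $\eta L$ of one of them. By Proposition~\ref{prop:decay} and stationarity, with probability tending to one,
\[
\bigl|\rho(z,x)-\|x-z\|_a\bigr|\le\eta L\qquad\text{for all base points $z$ and all }x\in Q_0'.
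\]
Let $u\in Q_0$, with base point $z$, and let $y\in Q_0'$ have a neighbor outside $Q_0'$. Then $|y-u|_\infty\ge L$, and on this event
\[
\rho(u,y)\ge\rho(z,y)-\rho(z,u)\ge\bigl((1-2\eta)\|e_1\|_a-2\eta\bigr)L\ge cL.
\]
Also with probability tending to one, all $g(x,x)$ with $x\in Q_0''$, and all $J_e$ attached to $Q_0''$, are bounded by a fixed power of $L$. Hence $\P_a(\Phi_0>\ee^{-cL})\to0$, after decreasing $c$. By \eqref{eq:phi2} and Cauchy--Schwarz,
\[
\E_a\,\Phi_0^{1/\log L}\le\ee^{-cL/\log L}+C\,\P_a\bigl(\Phi_0>\ee^{-cL}\bigr)^{1/2}\longrightarrow0.
\]

\paragraph{Step 2: a coarse-grained expansion.}
For finite $U$, put $\Theta(U,i):=\max_{z\in U\cap Q_i''}g_U(z,z)$, with value zero if the set is empty. Let $u\in U\cap Q_i$. If $x\in Q_i''$, then $g_U(u,x)\le\Theta(U,i)$. Otherwise, decompose a path from $u$ to $x$ at its first exit from $Q_i'$ and its last exit from $Q_i''$:
\[
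g_U(u,x)=\sum_{\substack{y\in Q_i'\\ y'\notin Q_i'}}\ \sum_{\substack{z\in Q_i''\\ z'\notin Q_i''}}
g_{U\cap Q_i'}(u,y)\,J_{yy'}\,g_U(y',z)\,J_{zz'}\,g_{U\setminus Q_i''}(z',x).
\]
Here $y'$ and $z$ both lie in $Q_i''$. Therefore
\[
g_U(u,x)\le\Phi_i\,\Theta(U,i)\,\max_{z'}g_{U\setminus Q_i''}(z',x),
\]
where $z'$ ranges over the points of $U\setminus Q_i''$ adjacent to $Q_i''$. Each of these lies in a box $Q_j$ with $|j-i|_\infty=2$.

Iterating from $u=0$ gives
\begin{equation}\label{eq:expansion}
g_U(0,x)\le\max_{i_0,\dots,i_k}\ \prod_{j<k}\Phi_{i_j}\prod_{j\le k}\Theta(U_j,i_j),\qquad U_j:=U\setminus\bigcup_{l<j}Q_{i_l}''.
\end{equation}
The maximum is over sequences with $i_0=0$, $|i_{j+1}-i_j|_\infty=2$ and $x\in Q_{i_k}''$. The indices are distinct, because each new starting point lies outside all the boxes already removed. There are at most $5^{dk}$ such sequences for each $k$, and none unless $k\ge|x|_\infty/(2L)-2$.

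\paragraph{Step 3: \eqref{eq:fsc} implies \eqref{eq:fm}.}
Put $\sigma:=4^{-d}/\log L$, and fix one sequence in \eqref{eq:expansion}. H\"older's inequality over the $4^d$ residue classes gives
\[
\E_a\prod_{j<k}\Phi_{i_j}^\sigma\le\bigl(\E_a\,\Phi_0^{1/\log L}\bigr)^{k/4^d}\le\varepsilon_d^{\,k/4^d}.
\]
The factors $\Theta(U_l,i_l)$ with $l>j$ are functions of $J$ and $V|_{U_{j+1}}$. We may thus apply \eqref{eq:diag} successively for $j=0,1,\dots,k$, and obtain
\[
\E_a\prod_{j\le k}\Theta(U_j,i_j)^\sigma\le\bigl(4(4L)^d\bigr)^{2\sigma(k+1)}\le M_d^{k+1}.
\]
By the choice of $\sigma$, the constant $M_d$ depends only on $d$.

Raise \eqref{eq:expansion} to the power $\sigma/2$, bound the maximum by a sum, and apply Cauchy--Schwarz to each term:
\[
\E_a\,g_U(0,x)^{\sigma/2}\le M_d^{1/2}\sum_{\substack{k\ge0\\ k\ge|x|_\infty/(2L)-2}}\Bigl(5^d\,M_d^{1/2}\,\varepsilon_d^{1/(2\cdot4^d)}\Bigr)^k.
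\]
Choose $\varepsilon_d$ so that the ratio of this series is $\frac12$. Letting $U$ increase to $\Z^d$ proves \eqref{eq:fm}.\qed

\section{Proof of Theorem~\ref{thm:phase}(iii)}\label{app:eden}

Here $a\le1$, and all constants depend only on $d$. By the Beta--Gamma identity, we may write $J_e=J_e'\,\ee^{-t_e/a}$, where the $J_e'\sim\Gam(a+1,1)$ and the mean-one exponentials $t_e$ are all independent.

Below, $\omega$ is a self-avoiding path from $0$, with $|\omega|$ edges and passage time $t(\omega):=\sum_{e\in\omega}t_e$. Let $t(0,x)$ be the infimum of $t(\omega)$ over the paths ending at $x$. Then $t(0,kz)/k\to\|z\|_{\rm E}$ almost surely. The probability that some $\omega$ of length $k$ has $t(\omega)\le\delta k$ is at most $(2d)^k(\delta k)^k/k!$. So for some $\delta>0$, almost surely,
\begin{equation}\label{eq:kesten}
t(\omega)\ge\delta|\omega|\qquad\text{for all sufficiently long }\omega.
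\end{equation}

\paragraph{Upper bound.}
For $e=\{u,v\}$, \eqref{eq:edge} gives $r_e\le2t_e/a+\zeta_e$, where $\zeta_e:=\log_+\bigl(V_uV_v/(J_e')^2\bigr)$. The $\zeta_e$ have finite range of dependence, and $\E_a\ee^{\zeta_e/4}\le C$. A Chernoff bound and a union bound over paths show that, almost surely, $\sum_{e\in\omega}\zeta_e\le C|\omega|$ for all sufficiently long $\omega$. By \eqref{eq:kesten} and the triangle inequality,
\[
\rho(0,x)\le(2/a+C)\,t(0,x)\qquad\text{for all large }x.
\]
Hence $\|z\|_a\le(2/a+C)\|z\|_{\rm E}$.

\paragraph{Lower bound.}
Decomposing paths at successive last visits gives
\[
g(0,x)=\sum_{\omega:\,0\to x}\ee^{-t(\omega)/a}Z(\omega),\qquad
Z(\omega):=\prod_{e\in\omega}J_e'\ \prod_{j=0}^{|\omega|}g_{\Z^d\setminus\{\omega_0,\dots,\omega_{j-1}\}}(\omega_j,\omega_j).
\]
Apply \eqref{eq:diag} to the diagonal factors in order, first in finite volume and then by monotone convergence. This gives $\E_aZ(\omega)^{1/4}\le2\cdot4^{|\omega|}$. Therefore
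\[
\E_a\Bigl(\sum_{|\omega|=k}Z(\omega)\Bigr)^{1/4}\le2(8d)^k.
\]
By Borel--Cantelli, there is a constant $C_1$ such that $\sum_{|\omega|=k}Z(\omega)\le\ee^{C_1k}$ for all large $k$, almost surely.

Put $C_2:=(C_1+1)/\delta$ and suppose $a<1/C_2$. By \eqref{eq:kesten}, for large $x$ every $\omega$ from $0$ to $x$ satisfies
\[
t(\omega)/a\ge(1/a-C_2)\,t(0,x)+(C_1+1)|\omega|.
\]
Summing over the length of $\omega$ gives $g(0,x)\le\exp\bigl(-(1/a-C_2)\,t(0,x)\bigr)$ for all large $x$. By Proposition~\ref{prop:decay}, $\|z\|_a\ge2(1/a-C_2)\|z\|_{\rm E}$. Both bounds extend from $\Z^d$ to $\R^d$ by homogeneity and continuity.\qed

\end{document}
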